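# Signal Self-Cancellation in Robust High-Dimensional MVDR Beamforming with Strong Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of its $n$ snapshots a spiked MVDR beamformer built on a robust scatter estimator effectively uses. The training data contain finitely many Gaussian sources of comparable, diverging power, including the desired one. The noise is white with i.i.d. texture of finite mean, and the number of sensors satisfies $N/n\to c\in(0,1)$. For a fixed Maronna weight function obeying a Lipschitz condition, we derive the limit law of the output SINR. The signal self-cancellation is that of $n/\mathcal K$ snapshots, with $\mathcal K$ explicit. For the Student weight and any nonconstant texture, $\mathcal K>1$, so at fixed per-sensor SNR the robust beamformer is asymptotically worse than its sample covariance counterpart. We characterize the weight functions that minimize the worst-case $\mathcal K$ for a given leverage bound. For Tyler's estimator and the Student maximum-likelihood estimator, a texture with lower-tail index below one makes the weights condense on $O_P(1)$ snapshots, and the SINR stays bounded in probability. Finally, capping Maronna's weights restores $\mathcal K=1$, which is locally minimax for unstructured interferers.

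## 1. Introduction

The minimum variance distortionless response (MVDR) beamformer [1] is often trained on snapshots that contain the desired signal. It then exploits accidental sample correlations between that signal and the interferers, and lets interference through in order to cancel part of the signal [2]. This self-cancellation limits the output signal-to-interference-plus-noise ratio (SINR). For eigenspace beamformers built on the sample covariance matrix (SCM) of Gaussian data, the ceiling is about $n/(m-1)$ with $n$ snapshots and $m$ sources [3, 4].

In heavy-tailed noise, the SCM is commonly replaced by Maronna's or Tyler's estimator [5, 6]. For elliptical data in fixed dimension, the efficiency of the resulting beamformers is known [7]. When the number of sensors $N$ is proportional to $n$, these estimators have been shown to behave like sample covariance matrices with explicit weights [8–10]. Couillet [11] extended this description of Maronna's estimator to finitely many sources of fixed power in elliptical noise.

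Yang, Chai and Ma [13] used [11] to build a robust version of the spiked MVDR design of [12]. Their analysis keeps the source powers fixed, and self-cancellation vanishes in that limit. However, their steering vectors have unit norm, so a fixed signal-to-noise ratio (SNR) per sensor means powers of order $N$. Moreover, the texture in their model multiplies the noise but not the sources. Weights that even out the noise therefore make the source samples uneven.

This paper asks what that costs, and whether the cost can be avoided. For Gaussian sources of comparable, diverging power and i.i.d. textures of finite mean, we obtain four results.

1. For a fixed weight function obeying a Lipschitz condition, self-cancellation is multiplied by an explicit factor $\mathcal K$ (Theorem 1). For the simulation parameters of [13], $\mathcal K\approx3$.
2. The worst-case factor over textures exceeds $1/(1-c)$, where $c=\lim N/n$. The Student weight of [13] is minimax among weights with the same leverage bound (Theorem 2).
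3. For Tyler's estimator and the Student maximum-likelihood estimator, the SINR converges in law to a finite random variable if the texture has lower-tail index below one (Theorem 3). This covers the texture simulated in [13] and K-distributed noise of shape below one.
4. Capping Maronna's weights removes the factor $\mathcal K$, and is locally minimax for unstructured interferers (Theorem 4).

To our knowledge, the existing theory [7–13] covers none of these statements. In particular, the dominant weights in Theorem 3 solve an infinite random system driven by a Poisson process, in contrast with the explicit weights of [8–11]. The closest earlier phenomenon is the collapse of Tyler's estimator onto a subspace that contains sufficiently many noiseless points [14, 15]. Small textures are also known to dominate direction finding in K-distributed noise, where they help [16]. Local minimax bounds for beamforming were obtained in [17] for fixed $N$ and signal-free training.

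## 2. Background

### 2.1. Signal model and output SINR

With the noise level normalized to one, the model of [13] is
$$
x_j=Az_j+e_j,\qquad e_j=\sqrt{\tau_j}\,o_j,\qquad j=1,\dots,n .
$$
Here $A=[\sqrt{p_1}a_1,\dots,\sqrt{p_m}a_m]$, and the steering vectors $a_i\in\mathbb C^N$ have unit norm. The desired source has power $p=p_1$ and known steering vector $a=a_1$. A beamformer $h$ achieves
$$
\mathrm{SINR}(h)=\frac{p\,|h^Ha|^2}{\sum_{i\ge2}p_i|h^Ha_i|^2+\|h\|^2}.
$$
The oracle MVDR beamformer attains the maximum, denoted by $S_{\rm opt}$. When $h^Ha=1$, the output power is $\rho(h)=p+p/\mathrm{SINR}(h)$, with minimum $\rho_{\min}$.

### 2.2. Spiked beamformers built on robust scatter estimators

Let $\langle\cdot\rangle$ denote the average over $j$. For positive weights $w$, put $C(w)=\langle w_jx_jx_j^H\rangle$ and $\bar w=\langle w_j\rangle$. Maronna's estimator with weight function $u$ is $\hat C_{\rm R}=C(w)$, where
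$$
w_j=u(r_j),\qquad r_j=\tfrac1N x_j^HC(w)^{-1}x_j. \tag{1}
$$
Write $\phi(x)=xu(x)$, $\phi_\infty=\sup\phi$ and $c_N=N/n$. The Student weight is
$$
u_\alpha(x)=\frac{1+\alpha}{\alpha+x},\qquad\text{for which}\quad \phi=1+\alpha-\alpha u_\alpha. \tag{2}
$$
Equation (1) implies $\langle\phi(r_j)\rangle=1$, so (2) gives $\bar w=1$ when $\alpha>0$. The case $\alpha=0$ is Tyler's estimator, whose free scale we fix by $\bar w=1$. For the weight functions considered here, (1) has a unique solution when $n>N$ and the data are in general position [6, 18, 19].

Let $(\lambda_i,v_i)$, $i\le m$, be the leading eigenpairs of $C(w)$. The beamformer of [13] is
$$
h\propto\Big(I+\sum_{i=1}^m\frac{\hat\chi-\hat t_i}{1+\hat t_i\hat s_i}\,v_iv_i^H\Big)a. \tag{3}
$$
Its coefficients use the texture estimates $\hat\tau_j\propto r_j/(1-c_N\phi(r_j))$, normalized by $\langle\hat\tau_j\rangle=1$. Put $D_{ij}=1+\delta_i\hat\tau_jw_j$, where $\delta_i$ is the negative root nearest zero of $\lambda_i=-c_N/\delta_i+\langle\hat\tau_jw_j/D_{ij}\rangle$. Then
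$$
\hat t_i=\frac{-c_N}{\delta_i\langle w_j/D_{ij}\rangle},\qquad
\hat s_i=\frac{\langle w_j/D_{ij}\rangle}{\langle w_j/D_{ij}^2\rangle}\Big(1-\frac{\langle(1-1/D_{ij})^2\rangle}{c_N}\Big),
$$
and $\hat\chi$ is the weighted mean of the $\hat t_i$ with weights $|v_i^Ha|^2(1-\hat s_i)/[\hat s_i(1+\hat t_i\hat s_i)]$.

We write $\hat h_{\rm R}$ for (3) with the weights (1). Setting $w_j=\hat\tau_j=1$ gives the SCM version $\hat h_{\rm SCM}$ (cf. [12]). All results below also hold with (3) replaced by the eigenspace beamformer $h\propto\sum_{i\le m}\lambda_i^{-1}v_iv_i^Ha$.

## 3. Self-Cancellation Analysis and Beamformer Design

### 3.1. The SINR law for strong sources

**Assumption 1.**

a. The $z_j$, $o_j$ and $\tau_j$ are all independent, and $z_j\sim\mathcal{CN}(0,I_m)$. The $o_j$ are either all uniform on the sphere of radius $\sqrt N$ or all $\mathcal{CN}(0,I_N)$. The $\tau_j$ have a fixed law $\nu$ on $(0,\infty)$ with mean one.

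b. As $n\to\infty$, $c_N\to c\in(0,1)$.

c. The number $m\ge2$ is fixed, and $p\to\infty$ at an arbitrary rate. The eigenvalues of $A^HA/p$ stay in a compact subset of $(0,\infty)$.

**Assumption 2.** The function $u:[0,\infty)\to(0,\infty)$ is fixed, continuous and nonincreasing. The function $\phi$ is strictly increasing, with $1<\phi_\infty<1/c$. For some $L<\infty$ and all $x,y$,
$$|u(x)-u(y)|\le L|\phi(x)-\phi(y)|.$$

By (2), Assumption 2 holds for $u_\alpha$ with $0<\alpha<1/c-1$ and $L=1/\alpha$.

As in [11], let $g(x)=x/(1-c\phi(x))$. For $\tau\sim\nu$, put $r^*=g^{-1}(\gamma\tau)$, where $\gamma>0$ is determined by $\mathbb E\phi(r^*)=1$. Define
$$
\mathcal K=\mathcal K(u,\nu)=\frac{\mathbb E[u(r^*)^2]}{(\mathbb E\,u(r^*))^2}.
$$
Thus $n/\mathcal K$ is Kish's effective sample size [20] for the limiting weights. Let $\Gamma$ be a sum of $m-1$ independent standard exponential variables, and let $\Rightarrow$ denote convergence in law.

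**Theorem 1 (SINR Law).** *Under Assumptions 1 and 2, there are random variables $\Gamma_n\Rightarrow\Gamma$ such that*
$$
\frac1{\mathrm{SINR}(\hat h_{\rm R})}=(1+o_P(1))\Big(\frac1{S_{\rm opt}}+\frac{\mathcal K\,\Gamma_n}{n}\Big). \tag{4}
$$
*If $\max_j\tau_j=o_P(p)$, in particular if $\liminf p/n>0$, then the same statement holds for $\hat h_{\rm SCM}$ with $\mathcal K$ replaced by $1$.*

The proof is in Appendix B.

Suppose the per-sensor SNR is fixed, so that $p/n\to l\in(0,\infty)$. Then
$$
\rho(\hat h_{\rm R})-\rho_{\min}\Rightarrow l\,\mathcal K\,\Gamma,\qquad \rho(\hat h_{\rm SCM})-\rho_{\min}\Rightarrow l\,\Gamma .
$$
The excess output power therefore has no deterministic equivalent in this regime. Also, $\mathcal K>1$ whenever $u$ is strictly decreasing and $\nu$ is not a point mass. The SCM design is then strictly better, even if $\tau$ has infinite variance.

### 3.2. Worst-case textures and minimax weight functions

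The leverage of a snapshot in $\hat C_{\rm R}$ is at most $c_N\phi_\infty$, so a smaller $\phi_\infty$ gives more protection against outliers. The next theorem gives the exact worst-case price.

**Theorem 2 (Minimax Weights).** *For every $u$ satisfying Assumption 2,*
$$
\sup_\nu\mathcal K(u,\nu)\ \ge\ \frac{\phi_\infty}{\phi_\infty-1}\ >\ \frac1{1-c}.
$$
*The first inequality is an equality if and only if*
$$
\Big(1-\frac{u(x)}{u(0)}\Big)^2\le\frac{\phi(x)}{\phi_\infty}\quad\text{for all }x\ge0. \tag{5}
$$
*The Student weight satisfies (5), and its worst-case factor is $1+1/\alpha$.*

The proof is in Appendix C.

### 3.3. Weight condensation

The maximum-likelihood estimator for the complex Student law with $2\beta$ degrees of freedom has $\alpha=\beta/N$ [19], and Tyler's estimator has $\alpha=0$. Neither is covered by Assumption 2. To describe them, define
$$
\omega_j=\frac{w_j}{\sum_iw_i},\qquad M=\sum_j\omega_jz_jz_j^H,\qquad \Delta(M)=\|M_{\mathcal I\mathcal I}^{-1}M_{\mathcal I1}\|^2, \tag{6}
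$$
where $\mathcal I=\{2,\dots,m\}$.

For $0<\kappa<1$, let $\xi_j=T_j^{-1/\kappa}$, where $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$. Mark them with independent $z_j\sim\mathcal{CN}(0,I_m)$. For $\pi\in(0,1)^{\mathbb N}$ bounded away from $1$, put
$$
\Sigma=\sum_{j\ge1}\pi_j\xi_jz_jz_j^H,\qquad
\omega_j^\infty=\frac{\xi_j\pi_j/(1-\pi_j)}{\sum_i\xi_i\pi_i/(1-\pi_i)},
$$
and consider the system
$$
\pi_j+\pi_j(1-\pi_j)\,\xi_j\,z_j^H\Sigma^{-1}z_j+\beta\,\omega_j^\infty=c,\qquad j\ge1. \tag{7}
$$

**Theorem 3 (Condensation).** *Let Assumption 1 hold, and use $u_\alpha$ with $\alpha=\alpha_N\ge0$ and $N\alpha_N\to\beta\in[0,\infty)$.*

*(a) Suppose $\nu((0,t])\sim bt^\kappa$ as $t\downarrow0$, with $b>0$ and $0<\kappa<1$. Then (7) almost surely has a unique solution in $(0,c]^{\mathbb N}$. With the snapshots labeled by increasing texture,*
$$
\omega\Rightarrow\omega^\infty\ \text{ in }\ell^1,\qquad M\Rightarrow M_\infty=\sum_j\omega_j^\infty z_jz_j^H,
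$$
*and*
$$
\mathrm{SINR}(\hat h_{\rm R})\Rightarrow 1/\Delta(M_\infty),\qquad 0<\Delta(M_\infty)<\infty\ \text{ a.s.}
$$

*(b) If instead $\mathbb E[1/\tau]<\infty$, then $M\to I_m$ and $\mathrm{SINR}(\hat h_{\rm R})\to\infty$ in probability.*

The proof is in Appendix D.

In case (a), the SINR is bounded in probability although $N$, $n$ and $p$ all diverge. Part (b) applies when $\kappa>1$, so the threshold $\kappa=1$ is sharp.

The mechanism is related to [14], where Tyler's estimator collapses once more than a fraction $m/N$ of the data lies in an $m$-dimensional subspace. Here that fraction amounts to only about $m/c$ snapshots, and the quietest snapshots lie almost exactly in the source subspace.

### 3.4. Capped weights and proposed algorithm

For strong sources, it suffices to attenuate the loudest snapshots and weight the others equally.

> **Algorithm 1: Capped robust MVDR beamformer**
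>
> 1. Compute $w_j$ and $\hat\tau_j$ from Maronna's estimator.
> 2. If $\lambda_m(\hat C_{\rm R})>\sqrt n$, replace each $w_j$ by $\min(w_j,n^{-1/5})$.
> 3. Return the beamformer (3) built from the resulting $C(w)$, denoted by $\hat h_{\rm cap}$.

The two exponents are convenient for the proof and have not been tuned.

To state optimality, let $A_\theta=[\sqrt p\,a,\ A_{\mathcal I}+\sqrt p\,a\theta^H]$ for $\theta\in\mathbb C^{m-1}$, where $A_{\mathcal I}$ collects the interferer columns of $A$. Let $\mathbb P_\theta$ refer to the model with $A_\theta$ in place of $A$, with SINR and $S_{\rm opt}$ evaluated in that model.

**Theorem 4 (Optimality of Capping).** *Let Assumptions 1 and 2 hold.*

*(a) The beamformer $\hat h_{\rm cap}$ satisfies (4) with $\mathcal K$ replaced by $1$. If the powers are instead bounded, then $\hat h_{\rm cap}=\hat h_{\rm R}$ with probability tending to one.*

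*(b) Let $\hat h$ be any beamformer computed from the data, possibly using $A$ and $\nu$ but not $\theta$. For all $x>0$ and $\varepsilon\in(0,1)$,*
$$
\limsup_{n\to\infty}\ \inf_{\|\theta\|\le n^{-1/4}}\mathbb P_\theta\Big\{\frac1{\mathrm{SINR}(\hat h)}\le(1-\varepsilon)\Big(\frac1{S_{\rm opt}}+\frac xn\Big)\Big\}\le\mathbb P(\Gamma\le x).
$$

The proof is in Appendix E.

Every sequence $A_\theta$ with $\|\theta\|\le n^{-1/4}$ satisfies Assumption 1, so (a) matches (b). The bound (b) does not apply to methods that rely on a known array manifold.

## 4. Numerical Example

We evaluate the asymptotic formulas for the parameters simulated in [13]. No Monte Carlo results are reported here. The parameters are $n=200$, $c=1/2$, $m=6$, $\alpha=0.2$ and $\tau=\frac35t^2$, where $t$ is Student with five degrees of freedom. The interferer powers there equal $1000=5n$.

The limiting weight $W=u(r^*)\in(0,6)$ is determined by
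$$
\gamma\tau=\frac{2(6-W)}{W(4+W)},\qquad \mathbb EW=1 .
$$
Quadrature gives $\mathcal K=\mathbb EW^2\approx3$, so about two thirds of the snapshots are effectively lost. The ceiling $n/[\mathcal K(m-1)]$ is about 11 dB, against 16 dB for $\mathcal K=1$. By Theorem 2, the worst-case factor for this weight function is 6, or 7.8 dB.

This texture has $\kappa=1/2$. With Tyler's estimator in place of $\alpha=0.2$, Theorem 3(a) shows that the ceiling would remain bounded as $N$ and $n$ grow together.

## 5. Conclusion

When the texture affects only the noise, robust weighting reduces the number of snapshots available for decorrelating strong sources. Under our assumptions, the loss is a constant factor for a fixed Maronna weight function, and capping removes it. For Tyler's and the Student maximum-likelihood estimators, with lower-tail index below one, only $O_P(1)$ snapshots remain effective. We have not treated the range $1/N\ll\alpha\ll1$, or scenes that mix bounded and diverging powers.

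## Appendix A. Preliminary Lemmas

Limits of random quantities are in probability unless stated otherwise, and "w.h.p." means with probability tending to one. We use the Bai–Yin theorem [21]: if $Y$ is a $d\times k$ standard complex Gaussian matrix and $d/k\to y\in(0,1)$, then the extreme eigenvalues of $YY^H/k$ tend to $(1\pm\sqrt y)^2$.

Let $U$ and $U_\perp$ be orthonormal bases of the range of $A$ and of its orthogonal complement. Put $B=U^HA$ and $d=N-m$. The singular values of $B$ are of order $\sqrt p$. Representing $o_j$ as a normalized Gaussian vector if necessary, we have
$$
U_\perp^Hx_j=U_\perp^He_j=\sqrt{\tilde\tau_j}\,y_j,\qquad \max_j|\tilde\tau_j/\tau_j-1|\to0 .
$$
Here the $y_j$ are i.i.d. $\mathcal{CN}(0,I_d)$ and independent of all $\tau_j$ and $z_j$.

The leverages $\ell_j^x(w)=w_jx_j^H(\sum_iw_ix_ix_i^H)^{-1}x_j$ are the diagonal entries of the projection onto the row space of $[\sqrt{w_j}x_j]_j$. Let $\ell_j(w)$ be the leverages of the projected data $U_\perp^Hx_j$. The two row spaces are nested, so
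$$
\ell_j(w)\le\ell^x_j(w),\qquad\sum_j\big(\ell_j^x(w)-\ell_j(w)\big)=m. \tag{8}
$$
At the solution of (1), $\ell^x_j(w)=c_N\phi(r_j)$.

The first lemma shows that the sources, however strong, move the weights by a bounded total amount. Its proof adapts the principle that order preservation and a conservation law imply $\ell^1$ stability [22]. Its second assertion is an averaged form of the weight limit in [8, 11].

**Lemma 1.** *Under Assumptions 1 and 2, let $w^0$ solve (1) for the noise samples $e_1,\dots,e_n$ alone, and let $r_j^*=g^{-1}(\gamma\tau_j)$. Then*
$$
\|w-w^0\|_1\le 2Lm/c_N,\qquad \langle|w_j^0-u(r_j^*)|\rangle\to0 .
$$

*Proof.* For $r\in[0,\infty)^n$, define $R_j(r)=c_N\phi(r_j)-\ell_j(u(r))$. We first show that, for all $r,r'$,
$$
c_N\|\phi(r)-\phi(r')\|_1\le\|R(r)-R(r')\|_1. \tag{9}
$$
Let $\mathcal J=\{j:r_j>r_j'\}$. If $S_1$ and $S_2$ are the weighted sums of outer products of the projected data over $\mathcal J$ and over its complement, then
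$$
\sum_{j\in\mathcal J}\ell_j=\operatorname{tr}S_1(S_1+S_2)^{-1}=d-\operatorname{tr}S_2(S_1+S_2)^{-1}.
$$
This is nonincreasing in $S_2$ and nondecreasing in $S_1$. Passing from $r'$ to $r$ therefore cannot increase $\sum_{\mathcal J}\ell_j$. Since the total is $d$, it cannot decrease the complementary sum. Adding the differences $R_j(r)-R_j(r')$ over $\mathcal J$ and subtracting them over the complement gives (9).

The $x_j$ and the $e_j$ have the same projections. By (8), both corresponding solutions of (1) satisfy $\|R\|_1=m$. The first assertion follows from (9) and Assumption 2.

For the second, (9) shows that it suffices to prove $\|R(r^*)\|_1=o_P(n)$. Replacing $\tilde\tau_j$ by $\tau_j$ changes all leverages by a uniform factor $1+o_P(1)$. After this replacement,
$$
\ell_j=\frac{\psi^*_jq_j}{1+\psi^*_jq_j},\qquad \psi^*_j=\tau_ju(r_j^*)=\frac{\phi(r_j^*)}{\gamma(1-c\phi(r^*_j))},\qquad q_j=y_j^HS_{(j)}^{-1}y_j,
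$$
where $S=\sum_i\psi_i^*y_iy_i^H$ and $S_{(j)}$ omits term $j$.

Choose $\epsilon>0$ with $\mathbb P(\psi_1^*\ge\epsilon)>c$. Applying the Bai–Yin theorem to the indices with $\psi_i^*\ge\epsilon$ gives $\|S_{(1)}^{-1}\|=O_P(1/n)$. Conditional Chebyshev and interlacing then give $q_1=\operatorname{tr}S^{-1}+o_P(1)$. By exchangeability and boundedness,
$$
\Big\langle\Big|\ell_j-\frac{\psi_j^*\operatorname{tr}S^{-1}}{1+\psi_j^*\operatorname{tr}S^{-1}}\Big|\Big\rangle\to0 .
$$
The ratio $t\psi_j^*/(1+t\psi_j^*)$ is strictly increasing in $t$. At $t=c\gamma$ it equals $c\phi(r_j^*)$, which has mean $c$. Since $\langle\ell_j\rangle=d/n\to c$, the law of large numbers forces $\operatorname{tr}S^{-1}\to c\gamma$. Hence $\|R(r^*)\|_1=o_P(n)$. ∎

**Lemma 2.** *Under Assumptions 1a, 1b and 2, with $m$ fixed and arbitrary powers, $\max_jw_j\tau_j=O_P(1)$.*

*Proof.* Put $\psi_j=w_j\tilde\tau_j$. By (8) and Cauchy–Schwarz,
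$$
c_N\phi_\infty\ge\ell_i\ge\frac{\psi_i\|y_i\|^4}{\psi_i\|y_i\|^4+\sum_{j\ne i}\psi_j|y_i^Hy_j|^2}.
$$
As $c\phi_\infty<1$, there is a constant $C$ such that $\psi_i\|y_i\|^2\le C\sum_{j\ne i}\psi_j|y_i^Hy_j|^2/\|y_i\|^2$.

Given $y_i$, the ratios $|y_i^Hy_j|^2/\|y_i\|^2$ are i.i.d. standard exponentials. A fourth-moment bound and a union bound show that, w.h.p., the sum of their squares is at most $3n$ for every $i$. Also $\min_i\|y_i\|^2\ge d/2$ w.h.p. A second use of Cauchy–Schwarz yields
$$
\max_j\psi_j^2\le C'\langle\psi_j^2\rangle\le C'\max_j\psi_j\cdot u(0)\langle\tilde\tau_j\rangle,
$$
and $\langle\tilde\tau_j\rangle\to1$. ∎

We next record a deterministic formula. If $h$ is scaled so that $A^Hh=\binom1f$, then
$$
\frac1{\mathrm{SINR}(h)}=\|f\|^2+\binom1f^{H}(A^HA)^{-1}\binom1f+\|U_\perp^Hh\|^2 .
$$
The middle term is $[(A^HA)^{-1}]_{11}+O((\|f\|+\|f\|^2)/p)$, and $2\|f\|/p\le p^{-1/2}(\|f\|^2+1/p)$. Minimizing over $h$ gives $1/S_{\rm opt}\sim[(A^HA)^{-1}]_{11}\asymp1/p$. Thus, uniformly in $h$,
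$$
\frac1{\mathrm{SINR}(h)}=(1+o(1))\Big(\frac1{S_{\rm opt}}+\|f\|^2\Big)+\|U_\perp^Hh\|^2. \tag{10}
$$

**Lemma 3.** *Let Assumption 1 hold, and let $w$ be any of the weight vectors in Theorems 1, 3 and 4. With $\omega$ and $M$ as in (6), put $E=\sum_j\omega_je_je_j^H$ and $F=\sum_j\omega_je_jz_j^H$. Suppose that*
$$
\|M\|+\|M^{-1}\|=O_P(1),\qquad U^HF\to0,\qquad \bar w\sqrt p\to\infty, \tag{11}
$$
$$
\|E\|=o_P(p),\qquad\|F\|^2+\|U^HEU\|=o_P(\sqrt p). \tag{12}
$$
*Then $\lambda_1,\dots,\lambda_m$ are of exact order $\bar wp$ in probability, and both (3) and the eigenspace beamformer satisfy*
$$
1/\mathrm{SINR}=(1+o_P(1))\big(1/S_{\rm opt}+\Delta(M)\big).
$$
*Moreover, (12) follows from (11) if $\max_jw_j\tau_j=O_P(1)$.*

*Proof.* The last claim follows from
$$
\|E\|\le\frac{\max_jw_j\tau_j}{\bar w}\,\|\langle o_jo_j^H\rangle\|,\qquad\|F\|^2\le\|E\|\,\|M\|, \tag{13}
$$
because $\|\langle o_jo_j^H\rangle\|=O_P(1)$.

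*Eigenvectors.* Write $C=C(w)/\bar w=AMA^H+AF^H+FA^H+E$ in blocks relative to $(U,U_\perp)$. By (11), (12) and $\|EU\|^2\le\|E\|\|U^HEU\|$,
$$
C_{11}=B\big(M+o_P(p^{-1/2})\big)B^H,\qquad\|C_{21}\|=o_P(p^{3/4}),\qquad\|C_{22}\|=o_P(p).
$$
Let $\Lambda=\operatorname{diag}(\lambda_i/\bar w)$. Its entries lie between $\lambda_{\min}(C_{11})$ and $\|C_{11}\|+\|C_{22}\|$, so they are of order $p$.

Put $V=[v_1,\dots,v_m]$, $V_1=U^HV$ and $V_2=U_\perp^HV$. The equation $V_2\Lambda-C_{22}V_2=C_{21}V_1$ gives $\|V_2\|=o_P(p^{-1/4})$. Since $V_1$ is square, $V_1V_1^H=I+o_P(p^{-1/2})$. The other block equation gives
$$
C_{11}V_1\Lambda^{-1}V_1^H=V_1V_1^H-C_{12}V_2\Lambda^{-1}V_1^H=I+o_P(p^{-1/2}). \tag{14}
$$

*Shrinkage coefficients.* In all cases $\bar w$ is bounded by a constant, and so is $\hat\tau_jw_j$. This is trivial for the SCM. In the other cases,
$$\hat\tau_jw_j\le\frac{\phi_\infty}{(1-c_N\phi_\infty)\langle r_j\rangle}.$$
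For fixed $u$, the identity $\langle\phi(r_j)\rangle=1$ gives $\langle r_j\rangle\ge1/u(0)$. In Theorem 3, $\bar w=1$ and Jensen's inequality give $\langle r_j\rangle\ge1$.

Since $\lambda_m\to\infty$, the roots $\delta_i$ exist w.h.p. by the intermediate value theorem, and $\delta_i=-c_N/(\lambda_i+O(1))$. Therefore
$$
\hat t_i=\frac{\lambda_i}{\bar w}\big(1+O(1/\lambda_i)\big),\qquad 0<1-\hat s_i=O(1/\lambda_i).
$$
In particular, $\hat\chi$ is a convex combination of the $\hat t_i$ and is of order $p$. The matrix in (3) has eigenvalue $(1+\hat\chi-\hat t_i(1-\hat s_i))/(1+\hat t_i\hat s_i)$ on $v_i$. After division by $\hat\chi$, that matrix becomes
$$
T=V\Lambda^{-1}(I+\mathcal E)V^H+\eta\,(I-VV^H),
$$
with $\|\mathcal E\|=O_P(1/\lambda_m)=o_P(p^{-1/2})$ and $\eta=O_P(1/p)$. The eigenspace beamformer is the case $\mathcal E=0$, $\eta=0$.

*Output.* By (14), $U^HTU=C_{11}^{-1}+o_P(p^{-3/2})$. Also $\|U_\perp^HTU\|=o_P(1/p)$. Take $h=\sqrt p\,Ta$. Then $A^Hh$ is the first column of $A^HTA=M^{-1}+o_P(p^{-1/2})$, and $\|U_\perp^Hh\|^2=o_P(1/p)$. Rescaling so that the first entry is one gives $f=-M_{\mathcal I\mathcal I}^{-1}M_{\mathcal I1}+o_P(p^{-1/2})$. Now apply (10). ∎

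## Appendix B. Proof of Theorem 1

Form $\omega^0$, $M^0$ and $F^0$ from the weights $w^0$, which are independent of the $z_j$. By Lemma 1 and the boundedness of $u$,
$$
\bar w\to\mathbb Eu(r^*)>0,\qquad n\sum_j(\omega_j^0)^2\to\mathcal K,\qquad\max_j\omega_j^0+\|\omega-\omega^0\|_1=O_P(1/n).
$$
We have $\max_j\|z_j\|^2=O_P(\log n)$ and $\sum_j\|U^He_j\|^2=O_P(n)$. Hence
$$
\|M-M^0\|=\|\omega-\omega^0\|_1\,O_P(\log n),\qquad \|U^H(F-F^0)\|=\|\omega-\omega^0\|_1\,O_P(\sqrt{n\log n}). \tag{15}
$$
These are $o_P(n^{-1/2})$ and $o_P(1)$, respectively.

Conditionally on the noise, Chebyshev's inequality gives $M^0\to I$ and $n\sum_j(\omega^0_j)^2z_jz_j^H\to\mathcal KI$. The conditional mean of $\|U^HF^0\|_{\rm F}^2$ is $m\sum_j(\omega_j^0)^2\|U^He_j\|^2=O_P(1/n)$. Thus (11) holds, and Lemma 2 gives (12).

Conditionally on the noise and the interferer signals, $\sqrt nM^0_{\mathcal I1}$ is circular Gaussian, with covariance tending to $\mathcal KI_{m-1}$. It follows that $\Gamma_n=n\Delta(M)/\mathcal K\Rightarrow\Gamma$, and Lemma 3 proves (4).

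For the SCM, $\omega_j=1/n$ and the same Gaussian argument applies with $\mathcal K=1$. Moreover,
$$
\mathbb E\|F\|_{\rm F}^2=mc_N,\quad\mathbb E\|U^HF\|_{\rm F}^2=m^2/n,\quad\mathbb E\operatorname{tr}U^HEU=m,\quad\|E\|=O_P(\max_j\tau_j).
$$
So (11) and (12) hold when $\max_j\tau_j=o_P(p)$. Finally, $\mathbb E\tau<\infty$ implies $\max_j\tau_j=o_P(n)$. ∎

## Appendix C. Proof of Theorem 2

Put $W(x)=u(x)/u(0)$, $D(x)=1-\phi(x)/\phi_\infty$ and $q=1-1/\phi_\infty<1-c$. The constraint $\mathbb E\phi(r^*)=1$ reads $\mathbb ED(r^*)=q$, and (5) reads $D\le2W-W^2$. If (5) holds, then
$$
q\le2\,\mathbb EW-\mathbb EW^2\le\frac{(\mathbb EW)^2}{\mathbb EW^2}=\frac1{\mathcal K}.
$$

For the lower bounds, note that every finitely supported law of $r^*$ on $(0,\infty)$ with $\mathbb ED=q$ occurs: take $\tau=g(r^*)/\mathbb Eg(r^*)$. Also, $(W,D)$ tends to $(1,1)$ as $x\to0$ and to $(0,0)$ as $x\to\infty$.

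Fix $x_0>0$, with values $W_0$ and $D_0$, and give it a small mass $s\ge0$. Split the remaining mass between one atom tending to $0$ and one tending to $\infty$, keeping $\mathbb ED=q$. The mass of the atom near $0$ tends to $q-sD_0$. Therefore
$$
\frac1{\mathcal K}\to\frac{(q+s(W_0-D_0))^2}{q+s(W_0^2-D_0)}=q+s(2W_0-W_0^2-D_0)+O(s^2).
$$
Taking $s=0$ gives $\sup_\nu\mathcal K\ge1/q$. If (5) fails at $x_0$, a small $s>0$ gives $\sup_\nu\mathcal K>1/q$. For the Student weight, $D=W\in(0,1]$, so (5) holds. ∎

## Appendix D. Proof of Theorem 3

Relabeling the snapshots by increasing texture does not change the law of the $z_j$, $o_j$ and $y_j$. Put
$$\psi_j=\frac{w_j\tilde\tau_j}{\max_iw_i\tilde\tau_i}\in(0,1].$$
By (1), (2) and $\bar w=1$,
$$
\ell^x_j(w)+N\alpha\,\omega_j=c_N(1+\alpha). \tag{16}
$$

**Step 1: most $\psi_j$ are close to one.** Let $S=\sum_jy_jy_j^H$ and $P_{ij}=y_i^HS^{-1}y_j$, so that $P$ is a uniformly random projection of rank $d$. Take $i$ with $\psi_i=1$, and apply $(S-D)^{-1}\succeq S^{-1}+S^{-1}DS^{-1}$ with $D=\sum_j(1-\psi_j)y_jy_j^H$. By (8) and (16),
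$$
c_N(1+\alpha)\ge\ell_i\ge P_{ii}+\sum_j(1-\psi_j)|P_{ij}|^2 .
$$
Each diagonal entry of $P$ is $\mathrm{Beta}(d,n-d)$, so $\max_k|P_{kk}-c|\to0$. The last sum is therefore $o_P(1)$.

For each $k$, the vector $(P_{kj})_{j\ne k}$ has uniform direction and squared norm $P_{kk}(1-P_{kk})$. Represent it as a normalized Gaussian vector. Hoeffding's inequality and a union bound then show that, for each $\delta>0$, there is $\delta'>0$ such that w.h.p. every row has at most $\delta n$ entries with $|P_{kj}|^2<\delta'/n$. Hence $\langle1-\psi_j\rangle\le\delta+o_P(1)$ for every $\delta>0$, that is,
$$
\langle1-\psi_j\rangle\to0. \tag{17}
$$

**Step 2: proof of (b).** We have $\omega_j\propto\psi_j/\tilde\tau_j$. If $\mathbb E[1/\tau]<\infty$, then $\tau^{-1}$, $\tau^{-1}zz^H$ and $\tau^{-1/2}U^Ho\,z^H$ are uniformly integrable. By (17), inserting the factors $\psi_j\tau_j/\tilde\tau_j$ does not change the limits of their sample averages. Thus $M\to I$, $U^HF\to0$ and
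$$\max_jw_j\tilde\tau_j=1/\langle\psi_j/\tilde\tau_j\rangle=O_P(1).$$
Lemma 3 proves (b). From now on, assume the hypothesis of (a).

**Step 3: the quietest snapshots decouple in the noise subspace.** Let $\Pi$ be the projection onto the row space of $[\sqrt{\psi_j}y_j]_j$, and put $\pi_{nj}=c\psi_j/(1-c+c\psi_j)\in(0,c]$. We claim that, for fixed $i$ and $j$,
$$
\Pi_{ij}-\pi_{nj}\mathbf 1\{i=j\}\to0. \tag{18}
$$
Fix $J$. Let $Y_J=[y_1,\dots,y_J]$, $S_0=\sum_{j>J}y_jy_j^H$ and $S_1=\sum_{j>J}\psi_jy_jy_j^H$.

By the Bai–Yin theorem and Gaussian concentration, there is $\epsilon>0$ with the following property for large $n$. Any fixed set of at least $(1+c)n/2$ columns $y_j$ has smallest singular value at least $\epsilon\sqrt n$, except with probability $e^{-\epsilon n}$. For small $\delta$, a union bound makes this hold w.h.p. for all sets omitting at most $\delta n$ columns. By (17), all but $o_P(n)$ of the $\psi_j$ exceed $1/2$. Hence $\|S_1^{-1}\|=O_P(1/n)$.

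For $i\le J$, the resolvent identity and Hölder's inequality give
$$
0\le y_i^H(S_1^{-1}-S_0^{-1})y_i\le\|1-\psi\|_4\,\big\|(y_j^HS_0^{-1}y_i)_{j>J}\big\|_4\,\big\|(y_j^HS_1^{-1}y_i)_{j>J}\big\|_2 .
$$
The first factor is $o_P(n^{1/4})$ by (17), and the third is $O_P(1)$. The vector in the second factor is unitarily invariant with Euclidean norm $O_P(1)$, so that factor is $O_P(n^{-1/4})$. Since $S_1^{-1}\succeq S_0^{-1}$, the off-diagonal differences vanish as well, and
$$
Y_J^HS_1^{-1}Y_J=Y_J^HS_0^{-1}Y_J+o_P(1)\to\frac c{1-c}I_J .
$$
By the Woodbury identity, the leading $J\times J$ block of $\Pi$ is $G(I+G)^{-1}$, where $G_{ij}=\sqrt{\psi_i\psi_j}\,y_i^HS_1^{-1}y_j$. This proves (18).

**Step 4: passage to the limit.** Put $\xi_{nj}=(bn)^{-1/\kappa}/\tilde\tau_j$, and pad all finite sequences with zeros. For each fixed $J$, the classical limit for extreme order statistics gives $(\xi_{nj})_{j\le J}\Rightarrow(\xi_j)_{j\le J}$ [23]. Since $\nu((0,t])\le Ct^\kappa$, the terms $(bn)^{-1/\kappa}/\tau_j$ that are below $\epsilon$ have expected sum $O(\epsilon^{1-\kappa})$, uniformly in $n$. Hence $\xi_n\Rightarrow\xi$ in $\ell^1$, jointly with $(\sqrt{\xi_{nj}}z_j)_j\Rightarrow(\sqrt{\xi_j}z_j)_j$ in $\ell^2$.

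In the latter limit, $z_j$ may be replaced on the left by $\zeta_j=B^{-1}U^Hx_j=z_j+B^{-1}U^He_j$. This is because $\sum_j\xi_{nj}\|U^He_j\|^2=O_P(n^{1-1/\kappa})$.

The arrays $(\pi_{nj})$ and $(\Pi_{ij})$ are tight in the product topology. Take a subsequence along which all these objects converge jointly. By Skorokhod's theorem, we may assume that they converge almost surely, with $\pi_{nj}\to\pi_j\in[0,c]$.

Let $Z$ have columns $\zeta_j\sqrt{\xi_{nj}\pi_{nj}/(1-\pi_{nj})}$. Since $w_j\propto\xi_{nj}\pi_{nj}/(1-\pi_{nj})$, the leverage $\ell_j^x$ is the $j$th diagonal entry of
$$
\Pi+(I-\Pi)Z^H\big[Z(I-\Pi)Z^H\big]^{-1}Z(I-\Pi).
$$
Sum (16) over $j\le J$, use (8) and (18), and let $J\to\infty$. This gives
$$
\sum_{j\ge1}(c-\pi_j)\le m+\beta. \tag{19}
$$
Thus $\pi_j\to c$ as $j\to\infty$. In particular, $\Sigma\succ0$ and $\omega\to\omega^\infty$ in $\ell^1$.

The matrix $Z$ converges in Hilbert–Schmidt norm, and $\|I-\Pi\|\le1$. By (18), $Z(I-\Pi)Z^H\to\Sigma$, and column $j$ of $Z(I-\Pi)$ tends to $z_j\sqrt{\xi_j\pi_j(1-\pi_j)}$. So (16) converges to (7), which also rules out $\pi_j=0$. This proves that a solution exists almost surely.

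**Step 5: uniqueness.** Suppose that $\sum_j\xi_j(1+\|z_j\|^2)<\infty$ and that every tail of $(z_j)$ spans $\mathbb C^m$. Both hold almost surely. The matrix
$$Q_{ij}=\sqrt{\pi_i\xi_i\pi_j\xi_j}\,z_i^H\Sigma^{-1}z_j$$
is then a projection of rank $m$ with $Q_{jj}<1$. Summing (7) shows that every solution satisfies (19).

Put $s_j=\log(\pi_j/(1-\pi_j))$, and let $\Phi_j(s)=\pi_j+(1-\pi_j)Q_{jj}+\beta\omega_j^\infty$ be the left side of (7). In a real direction $k\in\ell^\infty$, with $f_j=(1-\pi_j)k_j$, the derivatives are
$$
\dot\pi_j=\pi_jf_j,\qquad\dot Q_{jj}=\sum_i|Q_{ij}|^2(f_j-f_i),\qquad\dot\omega_j^\infty=\omega^\infty_j\sum_i\omega^\infty_i(k_j-k_i).
$$
For nonzero $k\in\ell^1$, it follows that
$$
\sum_jk_j\dot\Phi_j=\sum_j(1-Q_{jj})\pi_j(1-\pi_j)k_j^2+\frac12\sum_{i,j}\Big[|Q_{ij}|^2(f_i-f_j)^2+\beta\omega^\infty_i\omega^\infty_j(k_i-k_j)^2\Big]>0. \tag{20}
$$
By (19), any two solutions $s,s'$ lie in $\ell^\infty$ and differ by an element of $\ell^1$. Integrating (20) along the segment between them gives $s=s'$.

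All subsequential limits in Step 4 therefore have the same law. Hence $\omega\Rightarrow\omega^\infty$ and $M\Rightarrow M_\infty\succ0$. Furthermore, $\max_jw_j\tilde\tau_j=1/\langle\psi_j/\tilde\tau_j\rangle=O_P(n^{1-1/\kappa})$, so $\|E\|$ and $\|F\|$ tend to zero by (13). Lemma 3 gives $1/\mathrm{SINR}\Rightarrow\Delta(M_\infty)<\infty$.

**Step 6: $\Delta(M_\infty)>0$ almost surely.** Fix an integer $J\ge(m+\beta+1)/c$, and condition on $\xi$ and $(z_j)_{j>J}$. By Fubini's theorem, (7) is solvable for almost every $(z_1,\dots,z_J)$. By compactness of $[0,c]^{\mathbb N}$, (19) and dominated convergence, the set on which it is solvable is closed. It is therefore all of $\mathbb C^{mJ}$.

The map $\Phi$ into $\ell^\infty$ is real analytic in $s\in\ell^\infty$ and in the real coordinates of $z_1,\dots,z_J$. Its derivative in $s$ is the invertible operator $\operatorname{diag}(\pi_j(1-\pi_j))$ plus an operator whose $j$th row has norm $O(Q_{jj}+\omega_j^\infty)$. These norms are summable. Hence the second operator is compact, and every kernel vector of the derivative lies in $\ell^1$.

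By (20) and the Fredholm alternative, the derivative is invertible. The analytic implicit function theorem and uniqueness show that $\operatorname{Re}[M_\infty]_{21}$ is real analytic on $\mathbb C^{mJ}$.

Now take $z_1=\dots=z_J=(R,R,0,\dots,0)^T$. By (19), $\sum_{j\le J}\pi_j\ge1$. Up to a positive factor, $\operatorname{Re}[M_\infty]_{21}$ is then at least
$$
R^2\xi_J-\frac c{1-c}\sum_{j>J}\xi_j\|z_j\|^2,
$$
which is positive for large $R$. A nonzero real analytic function vanishes only on a null set. Hence $[M_\infty]_{21}\ne0$ almost surely, and so $\Delta(M_\infty)>0$. ∎

## Appendix E. Proof of Theorem 4

**(a)** Put $\epsilon=n^{-1/5}$ and cap both $w$ and $w^0$ at $\epsilon$. Since $u(r^*)>0$, Lemma 1 shows that all but $o_P(n)$ of the capped weights equal $\epsilon$. Capping does not increase $\ell^1$ distances. For the capped weights we therefore have
$$
\bar w/\epsilon\to1,\qquad n\sum_j(\omega_j^0)^2\to1,\qquad\max_j\omega^0_j=O_P(1/n),\qquad\|\omega-\omega^0\|_1=O_P(n^{-4/5}).
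$$
The two errors in (15) are still $o_P(n^{-1/2})$ and $o_P(1)$. As in Appendix B, $M\to I$, $U^HF\to0$ and $\Gamma_n=n\Delta(M)\Rightarrow\Gamma$.

It suffices to prove the expansion along subsequences on which $p/\sqrt n\to l\in[0,\infty]$.

- If $l>0$, then $\epsilon\sqrt p\to\infty$. Lemmas 2 and 3 give (4) with $\mathcal K=1$ for the capped weights.
- If $l<\infty$, then terms of order $1/n$ are negligible relative to $1/S_{\rm opt}$. Theorem 1 gives the same expansion for the uncapped weights.

By Lemma 3, $\lambda_m(\hat C_{\rm R})$ is of order $p$. So w.h.p. Algorithm 1 caps when $l=\infty$ and does not cap when $l=0$. For $0<l<\infty$, both choices satisfy the claim.

For bounded powers, Lemma 2 and $w_j\le u(0)$ give $\|\hat C_{\rm R}\|=O_P(1)$. Then w.h.p. no capping occurs.

**(b)** The event in question requires $a^H\hat h\ne0$, so we may scale $\hat h$ to satisfy $\sqrt p\,a^H\hat h=1$. Under $A_\theta$, the vector $f$ in (10) is $\theta+A_{\mathcal I}^H\hat h$. Formula (10) is uniform over $\|\theta\|\le n^{-1/4}$. For large $n$, the event therefore implies
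$$
\|\theta+A_{\mathcal I}^H\hat h\|^2\le x/n. \tag{21}
$$

Give $\theta$ the prior $\mathcal{CN}(0,n^{-3/4}I)$, under which $\|\theta\|\le n^{-1/4}$ w.h.p. The data are functions of the triples $(z_{j,1}+\theta^Hz_{j,\mathcal I},\ z_{j,\mathcal I},\ e_j)$, $j\le n$. Given these triples, $\theta$ is circular Gaussian with precision matrix
$$
n^{3/4}I+\sum_jz_{j,\mathcal I}z_{j,\mathcal I}^H=n(I+o_P(1)).
$$
By Anderson's inequality [24], among balls of a given radius, a Gaussian law gives the largest probability to the one centered at its mean. The posterior probability of (21) is thus at most $\mathbb P(\Gamma\le x)+o_P(1)$. Averaging, and bounding the infimum over $\|\theta\|\le n^{-1/4}$ by the prior average over that ball, proves (b). ∎
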